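\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Natural Boundary Conditions from a Single Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Malinowska--Torres optimality conditions for variational problems on time scales whose Lagrangian involves the free terminal value. One explicit variation yields the Euler--Lagrange equation and the natural boundary condition together.
\end{abstract}

\maketitle


\section{Introduction}

Time scales, which go back to Aulbach and Hilger \cite{AH}, allow differential, difference and $q$-difference equations to be treated by one calculus \cite{BP}. Variational problems in this setting were studied by Bohner \cite{B} and, with variable end-points, by Hilscher and Zeidan \cite{HZ}. Answering a question of Zinober, Malinowska and Torres let the Lagrangian depend on the free value $x(T)$. Their main theorem \cite[Theorem~3.2]{MT} gives the Euler--Lagrange equation and the natural boundary condition for this problem.

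The proof in \cite{MT} has two stages. Variations vanishing at both ends, together with the Dubois-Reymond lemma of \cite{B}, give an integral equation with an unknown constant. Variations that move $x(T)$ then give a second equation, and the constant is eliminated between the two. The later treatments known to us also settle the fixed end-point problem first, by a fundamental lemma, and free the end-point afterwards. See \cite{CTZ} for the real line, \cite{MT2} for the nabla calculus, and \cite{DT,MaT} for related functionals.

Here we show that the fixed end-point problem can be skipped. Both conclusions of the theorem are contained in one equation $r=0$, with $r$ explicit. Since $x(T)$ is free, the antiderivative of $r$ that vanishes at the initial time is an allowed variation as it stands, and the first variation in that direction is $\int r^2$. This is the whole argument. It needs no fundamental lemma, no unknown constant and no second variation of the end-point.

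The ingredients are classical. Choosing a test function so as to produce the integral of a square is the device behind the usual proof of the Dubois-Reymond lemma \cite[\S3]{GF}. There a mean value must first be subtracted to make the test function vanish at both ends, which is why the lemma leaves a constant undetermined. Integrating an adjoint function backwards from $T$, and varying along the resulting gradient, is the idea of the gradient method in optimal control \cite{BH,K}. Our contribution is only the observation that these two ideas prove the theorem of \cite{MT} in one step, on every time scale.

Section~\ref{sec:prm} fixes the notation and lists the rules of calculus that we use. Section~\ref{sec:mr} states the problem, proves the theorem (Theorem~\ref{thm:mr}), and derives its continuous, discrete and quantum forms (Corollary~\ref{cor}). It ends with two points at which the wording of \cite{MT} has to be made precise. The optimal control results of \cite[\S3.2]{MT} are separate statements and are not treated here.


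\section{Preliminaries}
\label{sec:prm}

Let $\mathbb{T}$ be a \emph{time scale}, that is, a nonempty closed set of real numbers, and fix $a<T$ in $\mathbb{T}$. All intervals are intersected with $\mathbb{T}$, and $[a,T]$ is regarded as a time scale in its own right. Its \emph{jump operators} are
\[
\sigma(t)=\inf\{s\in[a,T]:s>t\},\qquad
\rho(t)=\sup\{s\in[a,T]:s<t\},
\]
with $\sigma(T)=T$ and $\rho(a)=a$. We call $t$ \emph{right-dense} if $\sigma(t)=t$, and \emph{left-dense} if $\rho(t)=t>a$. We write $[a,T]^\kappa=[a,\rho(T)]$ and $x^\sigma=x\circ\sigma$.

The \emph{delta derivative} $x^\Delta(t)$ at $t\in[a,T]^\kappa$ is the number, unique when it exists, such that
\[
x^\sigma(t)-x(s)=\bigl(x^\Delta(t)+e(s)\bigr)(\sigma(t)-s),
\qquad \lim_{s\to t}e(s)=e(t)=0 .
\]
A function is \emph{rd-continuous} if it is continuous at every right-dense point and has a finite left limit at every left-dense point. The class $C^1_{rd}$ consists of the functions on $[a,T]$ that have an rd-continuous delta derivative on $[a,T]^\kappa$. We use three basic facts \cite[Chapter~1]{BP}.
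\begin{itemize}
\item[(i)] An rd-continuous function $g$ on $[a,T]^\kappa$ is bounded, and $g=G^\Delta$ for some $G\in C^1_{rd}$. By definition, $\int_c^d g(t)\Delta t=G(d)-G(c)$.
\item[(ii)] The integral is linear, and $\int_c^d g(t)\Delta t\ge0$ when $g\ge0$ and $c\le d$.
\item[(iii)] If $p,h\in C^1_{rd}$, then $p$ and $h^\sigma$ are rd-continuous and $(ph)^\Delta=p^\Delta h^\sigma+p\,h^\Delta$.
\end{itemize}

\begin{definition}
\label{def:rd}
A function $g$ on $[a,T]\times\mathbb{R}^3$ is \emph{rd-continuous} if it is continuous at $(t,y)$ whenever $t$ is right-dense, and $g(s,w)$ has a finite limit as $(s,w)\to(t,y)$ with $s<t$ whenever $t$ is left-dense.
\end{definition}

We shall differentiate under the integral sign. This step is taken without comment in \cite{MT}, and we justify it for completeness.

\begin{lemma}[Leibniz rule]
\label{lem}
Let $f(t,\cdot)\in C^1(\mathbb{R}^3)$ for each $t\in[a,T]$, and let $f$ and $\nabla_y f$ be rd-continuous. For rd-continuous $y,k:[a,T]^\kappa\to\mathbb{R}^3$,
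\[
\frac{d}{d\varepsilon}\bigg|_{\varepsilon=0}\int_a^T f(t,y(t)+\varepsilon k(t))\Delta t
=\int_a^T\nabla_y f(t,y(t))\cdot k(t)\,\Delta t .
\]
\end{lemma}

\begin{proof}
The integrands are rd-continuous. By (ii) and the mean value theorem in $\varepsilon$, it suffices that $\nabla_y f(t,y(t)+\varepsilon k(t))-\nabla_y f(t,y(t))\to0$ uniformly in $t$. If not, this difference stays away from zero along some $(t_n,\varepsilon_n)$ with $\varepsilon_n\to0$, and we may take $(t_n)$ constant or strictly monotone. Then $y(t_n)$ converges and $\varepsilon_nk(t_n)\to0$. By the hypotheses on $\nabla_y f$ the two terms have the same finite limit, a contradiction.
\end{proof}


\section{Main Results}
\label{sec:mr}

The problem posed in \cite{MT} is
\begin{equation}
\label{vp}
\text{minimize}\quad
\mathcal{L}[x]=\int_a^T f(t,x^\sigma(t),x^\Delta(t),x(T))\Delta t
\end{equation}
among the \emph{admissible} functions, namely those $x\in C^1_{rd}$ with
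\begin{equation}
\label{bc}
x(a)=\alpha\qquad(x(T)\text{ free}).
\end{equation}
Here $\alpha\in\mathbb{R}$ is given, $f(t,x,v,z)$ is continuously differentiable in $(x,v,z)\in\mathbb{R}^3$ for each $t$, and $f$, $f_x$, $f_v$, $f_z$ are rd-continuous.

\begin{definition}
An admissible $\tilde x$ is a \emph{weak local minimizer} if $\mathcal{L}[\tilde x]\le\mathcal{L}[x]$ for every admissible $x$ sufficiently close to $\tilde x$ in the norm $\|x\|_1=\sup|x^\sigma|+\sup|x^\Delta|$.
\end{definition}

We abbreviate $g(t,\tilde x^\sigma(t),\tilde x^\Delta(t),\tilde x(T))$ to $g[t]$.


\subsection{Lagrangian approach}

Conditions \eqref{EL} and \eqref{nbc} below are those of \cite[Theorem~3.2]{MT}. When $\rho(T)<T$, the value $f_v[T]$ is undefined. We therefore read \eqref{EL} in the sense in which it is proved in \cite{MT}: on $[a,T]^\kappa$, the function $f_v[\cdot]$ agrees with a function of class $C^1_{rd}$ whose delta derivative is $f_x[\cdot]$.

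\begin{theorem}
\label{thm:mr}
Every weak local minimizer $\tilde x$ of \eqref{vp}--\eqref{bc} satisfies
\begin{equation}
\label{one}
f_v[t]+\int_t^T f_x[\tau]\Delta\tau+\int_a^T f_z[\tau]\Delta\tau=0,
\qquad t\in[a,T]^\kappa .
\end{equation}
In particular, it satisfies the Euler--Lagrange equation
\begin{equation}
\label{EL}
(f_v[\cdot])^\Delta(t)=f_x[t],\qquad t\in[a,T]^\kappa,
\end{equation}
and the natural boundary condition
\begin{equation}
\label{nbc}
f_v[\rho(T)]+\int_{\rho(T)}^T f_x[t]\Delta t+\int_a^T f_z[t]\Delta t=0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $p$ be the antiderivative of $f_x[\cdot]$ with $p(T)=-\int_a^T f_z[t]\Delta t$. The left side of \eqref{one} is the rd-continuous function $r=f_v[\cdot]-p$. Take
\[
h(t)=\int_a^t r(\tau)\Delta\tau .
\]
Then $h\in C^1_{rd}$ and $h(a)=0$, so $\tilde x+\varepsilon h$ is admissible and $\mathcal{L}[\tilde x+\varepsilon h]$ has a local minimum at $\varepsilon=0$. Differentiating there and using the product rule (iii),
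\begin{align*}
0&=\int_a^T\bigl(f_x[t]\,h^\sigma+f_v[t]\,h^\Delta+f_z[t]\,h(T)\bigr)\Delta t\\
&=\int_a^T\bigl(p^\Delta h^\sigma+p\,h^\Delta+r^2\bigr)\Delta t-p(T)h(T)
=\int_a^T r^2\,\Delta t .
\end{align*}
The nondecreasing function $t\mapsto\int_a^t r^2\Delta\tau$ thus vanishes on $[a,T]$, and so its derivative $r^2$ vanishes on $[a,T]^\kappa$. This proves \eqref{one}. Now $f_v[\cdot]=p$ gives \eqref{EL}, and $r(\rho(T))=0$ is \eqref{nbc}.
\end{proof}

\begin{remark}
Put $H=f+\lambda v$ and $\lambda=-p$. Then $\lambda^\Delta=-H_x$, $\lambda(T)=\int_a^T H_z\Delta t$ and $r=H_v$. So $\lambda$ is the adjoint function, and $-r$ is the direction in which the gradient method \cite{BH,K} would change the velocity.
\end{remark}

The special forms of the boundary condition follow at once.

\begin{corollary}
\label{cor}
On any time scale, a weak local minimizer of \eqref{vp}--\eqref{bc} satisfies
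\[
f_v[\rho(T)]+(T-\rho(T))\,f_x[\rho(T)]=-\int_a^T f_z[t]\Delta t .
\]
For $\mathbb{T}=\mathbb{R}$, $\mathbb{T}=\mathbb{Z}$ and $\mathbb{T}=\{1,q,q^2,\dots\}$ with $q>1$, this reads, respectively,
\begin{align*}
f_v[T]&=-\int_a^T f_z[t]\,dt,\\
f_v[T-1]+f_x[T-1]&=-\sum_{t=a}^{T-1}f_z[t],\\
f_v[T/q]+T(1-q^{-1})f_x[T/q]&=-\sum_{t\in[a,T)}(q-1)\,t\,f_z[t].
\end{align*}
\end{corollary}

\begin{proof}
The middle term of \eqref{nbc} is $p(T)-p(\rho(T))=(T-\rho(T))\,p^\Delta(\rho(T))$.
\end{proof}

Equation \eqref{one} can also be applied directly, without passing through \eqref{EL}.

\begin{example}
In \cite[Example~4]{MT} one has $a=\alpha=0$, $T=1$ and $f=\sqrt{1+v^2}+\beta(z-1)^2$ with $\beta>0$. Equation \eqref{one} becomes
\[
\frac{\tilde x^\Delta(t)}{\sqrt{1+\tilde x^\Delta(t)^2}}=2\beta\,(1-\tilde x(1)).
\]
The only possible minimizer is therefore $\tilde x(t)=ct$, where $c$ is the unique root of $c/\sqrt{1+c^2}=2\beta(1-c)$.
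\end{example}


\subsection{Scope of the hypotheses}

We have fixed two conventions that are left implicit in \cite{MT}. The following remarks explain them, and play no part in the proof.

\begin{remark}
In \cite{MT}, rd-continuity is defined only for functions of $t$. Definition~\ref{def:rd} serves only to make the integrands rd-continuous and the Leibniz rule valid. The proof in \cite{MT} needs both facts, and ours works under any hypothesis that supplies them. Rd-continuity in $t$ for each fixed $(x,v,z)$ would not be enough for the theorem to hold. On the real interval $[0,1]$, take $\alpha=0$ and
\[
f(t,x,v,z)=\frac{2tz^3}{(t^2+z^2)^2}-\frac{z}{1+z^2},
\]
the first fraction being $0$ at $t=z=0$. Both $f$ and $f_z$ are continuous in each variable separately. Since $\mathcal{L}\equiv0$, the function $\tilde x=0$ is a minimizer, yet the left side of \eqref{nbc} equals $-1$.
\end{remark}

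\begin{remark}
In \cite{MT} the time scale continues beyond $T$, so one might instead compute $\sigma(T)$ and $\tilde x^\Delta(T)$ in $\mathbb{T}$. Our proof then applies with $r$ extended by constants outside $[a,T]$. It gives \eqref{one} for all $t\in[a,T)$, and by continuity also at $T$ if $\rho(T)=T=\sigma(T)$. In that case all the conclusions hold. Otherwise we obtain \eqref{EL} for $t<\rho(T)$, and \eqref{nbc} provided that $\rho(T)<T$.

The remaining assertions are false under this reading. Suppose that $\rho(T)<T$ or $\sigma(T)>T$, and take $f=v^2$, $\alpha=0$ and $\tilde x(t)=\max\{t-T,0\}$. This is a minimizer of class $C^1_{rd}$ on $\mathbb{T}$, with $f_v[t]=0$ for $t<T$ and $f_v[T]=2$. Hence \eqref{EL} fails at $\rho(T)$, and \eqref{nbc} fails if $\rho(T)=T$. Nothing is lost, therefore, by regarding $[a,T]$ as a time scale in its own right.
\end{remark}


\end{document}
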